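# CLOSED-FORM LEAST SQUARES AND MAXIMUM LIKELIHOOD ESTIMATORS IN ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks when least squares and maximum likelihood estimators can be written in closed form. A formula may use radicals, logarithms, integrals, and arbitrary entire functions. The results concern real analytic models with $p$ parameters, near a nondegenerate optimum of full rank.

A closed-form least squares estimator of a parametric function is shown to depend on at most $6p^2-2p+1$ linear functions of the observations, whatever the sample size. If the whole parameter vector has a closed-form estimator, the model is a restricted linear model of at most that dimension. The bound holds for every criterion that is linear in the data. In that class it is attained for $p=1$ and has the right order in $p$. For one parameter, a necessary and sufficient condition for a closed form is obtained.

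For random samples from a family whose score is meromorphic in the observation, a closed-form maximum likelihood estimator at all sample sizes forces a curved exponential family obeying the same bound. The least squares estimator in Gallant's compartment model example is shown to have no closed form.

## Key Words

Nonlinear regression; Explicit estimators; Maximum likelihood; Sufficient statistics; Monodromy

## 1. Introduction

Gallant (1978) looked for explicit substitutes for the nonlinear least squares estimator on the premise that the estimator itself has no explicit representation. The premise is generally accepted, but it is not literally true. A circle in the sample space is a nonlinear model, and the nearest point on it is given by a formula. The problem is to prove the premise and to account for the exceptions.

The earlier work known to me treats algebraic models or particular families. Catanese et al. (2006) and Draisma et al. (2016) count the complex solutions of algebraic likelihood and least squares equations. Huh (2014) characterizes the discrete algebraic models whose estimator is a rational function. Duff (2025) uses Galois groups to measure the difficulty of particular algebraic problems, including nearest point problems. For the Cauchy family there are formulas at sample sizes three and four (Ferguson 1978) but none in radicals at five (Okamura and Otobe 2022). Améndola, Drton, and Sturmfels (2016) show that estimates in normal mixtures are transcendental.

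A general obstruction is given here, and it does not require the model to be algebraic. Under the stated regularity conditions, an explicit estimator of the parameter forces a sufficient statistic whose dimension is bounded in terms of the number of parameters alone.

Section 2 gives the definitions and Section 3 the bound. Models with one parameter are classified in Section 4, and Gallant's example is settled in Section 5. Section 6 treats random samples. Formal statements and proofs are in the Appendix.

## 2. Formulation of the Problem

The estimators considered minimize a criterion

$$\varphi(y,\theta)=\varphi_0(\theta)+\sum_{t=1}^n y_t\,\varphi_t(\theta), \tag{1}$$

where the $\varphi_t$ are real analytic on a connected open set $\Theta\subset R^p$.

Least squares for $y_t=f(x_t,\theta)+e_t$ has this form, with $\varphi_t=-f(x_t,\theta)$ and $\varphi_0=\frac12\sum_t f(x_t,\theta)^2$. In that case $f(\theta)$ denotes the vector of means and $F(\theta)$ its $n\times p$ Jacobian. Maximum likelihood for grouped data also has the form (1). There $\varphi_0=0$, $-\varphi_t$ is the log likelihood of the $t$-th value, and $y_t$ is its frequency, treated as a real variable.

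**Condition R.** At some $(y^\circ,\theta^\circ)$ the gradient of $\varphi$ in $\theta$ vanishes, its Hessian in $\theta$ is positive definite, and $\nabla\varphi_1(\theta^\circ),\dots,\nabla\varphi_n(\theta^\circ)$ span $R^p$.

In regression this holds at $y^\circ=f(\theta^\circ)$ whenever $F(\theta^\circ)$ has rank $p$. Under Condition R, the local minimizer $\hat\theta(y)$ is an analytic map of rank $p$ on a small ball $\mathcal Y$ about $y^\circ$. An analytic parametric function $g$ is estimated by $g(\hat\theta)$.

The *linear dimension* $\nu$ of the criterion is the dimension of the span of $\varphi_1,\dots,\varphi_n$ modulo constants. In regression it is the dimension of the smallest affine space containing every $f(\theta)$.

Fix an integer $d\ge4$. An analytic function of $y$ is *explicit of order $d$* if, near some point of its domain, it is the last member of a finite list of holomorphic functions, each of one of these kinds:

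(a) a coordinate $y_t$;

(b) a quotient $H_1/H_2$ evaluated at earlier members, where $H_1$ and $H_2$ are entire functions of any number of variables and the denominator is nonzero;

(c) a function all of whose first partial derivatives are earlier members;

(d) a root of a monic polynomial of degree at most $d$, with nonzero discriminant, whose coefficients are earlier members.

A vector is explicit if its components are. The word *explicit* alone means order four. This class contains everything built from constants, arithmetic, radicals, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals. It also admits the gamma, polygamma, and error functions. The formula may depend in any way on the design, and it need hold only on some open subset of $\mathcal Y$.

## 3. A Bound for Any Number of Parameters

Put

$$N(p,d)=\tfrac12\,d\,p\,(3p-1)+1,\qquad\text{so that}\qquad N(p,4)=6p^2-2p+1 .$$

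Theorem 1 of the Appendix states that, under Condition R, there is a linear statistic $A'y$ with at most $N(p,d)$ components such that every $g(\hat\theta)$ that is explicit of order $d$ is a function of $A'y$ on $\mathcal Y$. Corollary 1 concludes that

$$\hat\theta\ \text{is explicit of order } d\quad\Longrightarrow\quad \nu\le N(p,d).$$

A regression with an explicit estimator is therefore a linear model with a known offset and at most $6p^2-2p+1$ regressors, whose coefficients are functions of $\theta$.

Suppose $f$ is also analytic in $x$ on a connected open set, and that the curves $f(\cdot,\theta)$ lie in no finite-dimensional space. Choose $N(p,d)+1$ linearly independent differences of these curves. Their determinant at as many inputs is a nonzero analytic function of the inputs. Hence $\nu>N(p,d)$ for almost every design with $n>N(p,d)$. For such models and designs Gallant's premise is true.

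Corollary 2 goes further. If the Jacobians at $4p+2$ parameter values together have full column rank, then no nonconstant parametric function has an explicit least squares estimator. The rank condition holds for sums of exponentials with free amplitudes and rates, and for the Michaelis–Menten model, at every design with $p(4p+2)$ distinct positive inputs. In both cases the columns come from a Chebyshev system.

Logistic regression is also covered, with the counts of successes and failures as the data. The functions $\log(1+e^{x_t'\theta})$ are linearly independent modulo constants when the $x_t$ are nonzero and distinct up to sign, as their singularities on a generic complex line show. More than $6p^2-2p+1$ such covariate vectors rule out an explicit $\hat\theta$.

Two examples show how far the bound could be improved. First, put $q(\theta)=(1,\theta,\dots,\theta^d)'$, write a dot for $d/d\theta$, and solve

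$$\dot f=-\,(f'\dot q)\,q/(q'q),\qquad f(0)=(0,1,0,\dots,0)' .$$

Then $f'q\equiv0$, and near $\theta=0$ the normal equation is $y'q(\theta)=0$. The estimator is explicit of order $d$, and $\nu=d+1=N(1,d)$. Second, linear regression with frequency weights as the data has a rational estimator and, for suitable points, $\nu=p(p+3)/2$. So the order $p^2$ cannot be lowered for criteria (1).

## 4. Models with One Parameter

When $p=1$, the estimating equation says that a point of the projective curve

$$\Gamma:\ \theta\mapsto[\dot\varphi_0(\theta):\dot\varphi_1(\theta):\dots:\dot\varphi_n(\theta)]$$

lies on the hyperplane with coefficients $(1,y)$. Theorem 2 states that, under Condition R, some nonconstant $g(\hat\theta)$ is explicit of order $d$ if and only if $\Gamma$ lies on an irreducible algebraic curve of degree at most $d$. Thus a formula exists only when the estimating equation reduces to an algebraic equation of degree at most four.

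The model itself need not be algebraic. The involute $f(\theta)=(\cos\theta+\theta\sin\theta,\ \sin\theta-\theta\cos\theta)'$, $\theta>0$, has normal equation $y_1\cos\theta+y_2\sin\theta=1$.

As an application take $f(x,\theta)=e^{-\theta x}$ with positive inputs. Up to constants, the coordinates of $\Gamma$ are the $e^{-\theta x_t}$ and $\sum_t x_te^{-2\theta x_t}$. Their ratios generate the same field as the $e^{-\theta x_t}$, so $\Gamma$ is algebraic exactly when the inputs are commensurable. If the inputs are scaled to be integers with no common factor, the degree is $2x_{\max}-x_{\min}$. Hence $\hat\theta$ is explicit exactly when there is one distinct input, or there are two in the ratio $1:2$ or $2:3$.

## 5. Example

Gallant (1978) studies the response function and time of maximum yield

$$f(x,\theta)=\frac{\theta_1\,(e^{-x\theta_2}-e^{-x\theta_1})}{\theta_1-\theta_2},\qquad g(\theta)=\frac{\log(\theta_1/\theta_2)}{\theta_1-\theta_2}, \tag{2}$$

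with two observations at each of $.25,\ .5,\ 1,\ 1.5,\ 2,\ 4$. Here $\nu\le6$, so the bound of Section 3 does not decide the matter.

The same method does. In a suitable complex limit, the model becomes exponential decay with the largest input deleted. Theorem 3 uses this to show that, for every design with at least six distinct positive inputs, neither $\hat\theta$ nor $g(\hat\theta)$ is explicit. Gallant's design is one of these.

## 6. Random Samples

For a random sample one wants a formula in the observations themselves, and the criterion is no longer linear in the data. Let $\ell(z,\theta)$ be minus the log density.

**Condition S.** The function $\ell$ is real analytic on $R^k\times\Theta$. For some complex neighborhood $\Omega$ of $\Theta$, the gradient $\nabla_\theta\ell$ is a quotient of functions holomorphic on $C^k\times\Omega$, with a denominator that has no zero on $R^k\times\Theta$. Some sample $z^\circ$ of size $q$ has a local maximum of the likelihood with definite Hessian, and the derivative of this local estimator with respect to the sample has rank $p$.

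For $n$ a multiple of $q$, let $\hat\theta_n$ be the local estimator near $n/q$ copies of $z^\circ$. Theorem 4 states that if $\hat\theta_n$ is explicit of order $d$ for infinitely many $n$, then

$$\ell(z,\theta)=c(z)+\varphi_0(\theta)+\sum_{j=1}^{\nu}T_j(z)\,\varphi_j(\theta),\qquad \nu\le N(p,d). \tag{3}$$

The exponential form that Koopman (1936) derived from sufficiency thus also follows from the existence of a formula.

The meromorphy requirement is met by the Cauchy, logistic, and extreme value location-scale families and by finite normal mixtures. None of these has the form (3). So wherever Condition S holds for them, $\hat\theta_n$ fails to be explicit for all large $n$.

## 7. Discussion

For $p>1$ the bound is a necessary condition and not a sufficient one. For least squares alone I do not know the best bound. Products of the first example of Section 3 show that it lies between $5p$ and $6p^2-2p+1$. Theorem 4 does not give the sample size at which formulas cease to exist.

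The definition of an explicit function does not allow inversion of arbitrary transcendental functions. Some such exclusion is needed, since every estimator considered here is defined by an inversion.

Several ideas in the proofs are borrowed. Lemma 1 is a version of Khovanskii's (2014) monodromy obstruction. The passage from connected families of points to symmetric monodromy follows the uniform position argument of Harris (1980). Imposing stationarity at successive points, and tracking the ranks that result, comes from the theory of secant and weakly defective varieties (Zak 1993; Chiantini and Ciliberto 2002). The main step added here is Lemma 3, in which the positive definite Hessian at a minimum removes the degeneracies that this theory allows.

## Appendix: Theorems and Proofs

Throughout, $m=d+1\ge5$. Repeated use is made of the fact that a connected complex manifold stays connected when a proper analytic subset is removed.

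### A.1. The Obstruction

Call a subset of $C^n$ *thin* if it is a countable union of locally closed complex submanifolds of dimension less than $n$. A thin set has real codimension at least two. A path can therefore be moved off it by an arbitrarily small perturbation, using a polygon with generic vertices. Endpoints outside the set can be kept fixed.

**Lemma 1.** Let $u$ be explicit of order $d$.

(i) The partial derivatives of $u$ are explicit of order $d$.

(ii) There is a thin set $E$ such that $u$ continues analytically along every path that avoids $E$.

(iii) Continuation along loops cannot permute $m$ distinct branches of $u$ among themselves in all $m!$ ways.

*Proof:* Let $u_1,\dots,u_L=u$ be the defining list. Part (i) follows by induction from the chain rule and implicit differentiation.

For (ii), suppose that $(u_1,\dots,u_{j-1})$ continues off a thin set. In cases (a) and (c), $u_j$ continues along the same paths. In cases (b) and (d), it continues as long as the denominator or discriminant is nonzero. That function is holomorphic and not identically zero on the Riemann domain of $(u_1,\dots,u_{j-1})$. This domain is second countable by the Poincaré–Volterra theorem, so the zeros project to a thin set. Add that set to $E$.

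For (iii), suppose such loops exist. Move them off $E$, together with a path leading to one of the $m$ branches, and continue the whole list along that path. The free group $G_0$ on the loops acts on the branches of the list. Its action on the $m$ given branches maps it onto the symmetric group $S_m$.

Let $G_j$ be the subgroup fixing $u_1,\dots,u_j$. We show by induction that its image contains the alternating group $A_m$.

- In cases (a) and (b), $G_j=G_{j-1}$.
- In case (c), $G_{j-1}$ acts on $u_j$ by adding constants. So $G_j$ contains the commutator subgroup of $G_{j-1}$, and $A_m$ equals its own commutator subgroup.
- In case (d), $G_j$ has index at most $d$ in $G_{j-1}$, and $A_m$ has no proper subgroup of index less than $m$.

Thus $G_L$ is transitive on the $m$ branches. But it fixes one of them. ∎

Now allow complex data and parameters. Call a stationary point of the criterion *simple* if its Hessian is nonsingular. A simple stationary point is locally a holomorphic function of the data.

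A *tangle* consists of a path and finitely many loops in the data space. Along the path, the estimator is carried continuously as a simple stationary point. The loops are based at the end of the path. Along them, $m$ simple stationary points, including the one just reached, are carried continuously and permuted in all $m!$ ways. Tangles have two properties.

**(T1)** If $g$ is holomorphic where these points travel and takes distinct values at the $m$ points, then $g(\hat\theta)$ is not explicit of order $d$. This is Lemma 1(iii). Taking $g$ linear shows that $\hat\theta$ is not explicit of order $d$.

**(T2)** Suppose the criteria along the path and loops are changed continuously, the loops remaining closed. If the change in the gradients is uniformly small on a neighborhood of the carried points, then those points persist and undergo the same permutations. This follows from compactness and the implicit function theorem.

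### A.2. The Bound

For $v\in R^n$ write $\psi_v=\sum_t v_t\varphi_t$. Let $V$ be a subspace of $R^n$.

- Let $r(V)$ be the largest rank of the map $v\mapsto\nabla\psi_v(a)$ on $V$, over $a\in\Theta$. Call $a$ *regular* for $V$ if this rank is attained at $a$.
- Let $V(a)=\{v\in V:\nabla\psi_v(a)=0\}$.
- Let $\rho(V)$ be the largest rank of $\nabla^2\psi_v(a)$, over regular $a$ and $v\in V(a)$.

We use the following *density principle*. An analytic matrix function on a connected real domain has its maximal rank on an open dense set. On that set, the orthogonal projection onto its kernel is a quotient of functions analytic on the whole domain. So an analytic expression in the point and a kernel vector, if nonzero for one choice in that set, is nonzero for a suitable kernel vector at an open dense set of points.

In particular, $r(V)$ and $\rho(V)$ are attained on open dense sets. Neither can increase when $V$ is replaced by a subspace.

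Near a regular point choose $v_1,\dots,v_r\in V$, with $r=r(V)$, such that the functions $\xi_j=\psi_{v_j}$ have independent gradients. Complete them to analytic coordinates $(\xi,\eta)$. Since the rank never exceeds $r$, every $\psi_v$ with $v\in V$ depends on $\xi$ alone. Subtracting a combination of the $\xi_j$ makes $\psi_v$ stationary at any given point without changing its Hessian in these coordinates. Hence

$$\operatorname{rank}\nabla^2_\xi\psi_v(\xi)\le\rho(V)\quad\text{for all } v\in V \text{ and all nearby real }\xi. \tag{4}$$

Put $V_0=R^n$ and $V_{k+1}=V_k(a_{k+1})$, where $a_{k+1}$ is any point regular for $V_k$. Write $r_k=r(V_k)$ and $\rho_k=\rho(V_k)$. Both sequences are nonincreasing, and $V_k$ has codimension $r_0+\dots+r_{k-1}$. Call $k$ *stable* if $r_k>0$ and $(r_k,\rho_k)=(r_{k+d},\rho_{k+d})$.

**Lemma 2.** There is a $k$, either stable or with $r_k=0$, such that $V_k$ has codimension at most $N(p,d)$.

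*Proof:* Take the first $k$ that is stable or has $r_k=0$. Each value of the pair $(r_j,\rho_j)$ occurs at most $d$ times among $j<k$.

Over the distinct pairs with $\rho\ge1$, the integer $i=r+\rho-1$ strictly decreases. It lies between $1$ and $2p-1$, and $r\le\min(p,i)$. These pairs therefore contribute at most

$$d\sum_{i=1}^{2p-1}\min(p,i)=\tfrac12\,d\,p\,(3p-1)$$

to the codimension.

If $\rho_j=0$, then by (4) every $\psi_v$ with $v\in V_j$ is affine in $\xi$ near $a_{j+1}$. Those stationary at $a_{j+1}$ are constant, so $r_{j+1}=0$. Thus a pair $(r,0)$ with $r>0$ occurs at most once, and it contributes $r$. If it occurs, every earlier pair has $i\ge r$, so the terms $i<r$ are absent from the sum. Since $r-\frac12dr(r-1)\le1$, the total is at most $N(p,d)$. ∎

**Lemma 3.** Assume Condition R. Let $k$ be stable and put $V=V_k$. Let $y^*\in\mathcal Y$ be such that $\theta^*=\hat\theta(y^*)$ is regular for $V$. Then there is a tangle starting at $y^*$. Moreover, if $g(\hat\theta)$ is explicit of order $d$, then $g(\hat\theta(y^*+v))$ is constant for small $v\in V$.

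*Proof:* Write $r$ and $\rho$ for $r_k$ and $\rho_k$, and $V_C$ for the complex span of $V$. Use coordinates $(\xi,\eta)$ at $\theta^*=(\xi^*,\eta^*)$.

The function $\varphi^*=\varphi(y^*,\cdot)$ is stationary at $\theta^*$ with positive definite Hessian. Solve $\nabla_\eta\varphi^*=0$ for $\eta=\eta(\xi)$, and put

$$\Phi(\xi)=\varphi^*(\xi,\eta(\xi)),\qquad G(\xi)=g(\xi,\eta(\xi)).$$

Choose a polydisc $\Delta$ about $\xi^*$ on which these functions and the $\psi_v$ are holomorphic and $\nabla^2_\eta\varphi^*(\xi,\eta(\xi))$ is nonsingular. Take it so small that $\nabla^2\Phi$ is positive definite at its real points.

For $v\in V_C$, a simple stationary point $\xi$ of $\Phi+\psi_v$ gives a simple stationary point $(\xi,\eta(\xi))$ of $\varphi(y^*+v,\cdot)$, by the Schur complement formula. For small real $v$, the estimator has this form.

*A connected family.* Consider $m$-tuples $(\xi^1,\dots,\xi^m)\in\Delta^m$ for which the map

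$$v\mapsto(\nabla\psi_v(\xi^1),\dots,\nabla\psi_v(\xi^m)) \tag{5}$$

sends $V_C$ onto $C^{mr}$. The points of such a tuple are distinct.

By stability, the points $a_{k+1},\dots,a_{k+d}$ and one suitable further point impose $mr$ independent conditions on $V$, the largest possible number. Also, some $\psi_v$ that is stationary at all $m$ of them has Hessian rank $\rho$ at the last. By the density principle and (4), some real $m$-tuple in $\Delta^m$ has both properties.

Let $Z$ be the set of $(\xi^1,\dots,\xi^m,v)$ such that (5) is onto and each $\xi^i$ is stationary for $\Phi+\psi_v$. It is an affine bundle over the complement of a proper analytic subset of $\Delta^m$. So $Z$ is a connected complex manifold. It is invariant under permutations of the $\xi^i$.

*The stationary points are generically simple.* At the real tuple just found, let $v^0\in V$ be in the kernel of (5), with $H=\nabla^2\psi_{v^0}(\xi^m)$ of rank $\rho$. Let $K$ be the kernel of $H$.

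For any $v\in V$, (4) shows that $H+\epsilon\nabla^2\psi_v(\xi^m)$ has rank at most $\rho$ for all real $\epsilon$. Its Schur complement on $K$ is therefore zero for small $\epsilon$. The first-order term shows that $\nabla^2\psi_v(\xi^m)$ vanishes on $K\times K$.

Take a real $v^1$ in the fiber of $Z$ over this tuple, and let $B$ be the Hessian of $\Phi+\psi_{v^1}$ at $\xi^m$. On $K$ it agrees with $\nabla^2\Phi$, so it is positive definite there. The vectors $v^1+sv^0$ lie in the same fiber, and

$$\det(B+sH)=s^\rho\,\det(H|_{K^\perp})\,\det(B|_K)+\text{lower powers of } s$$

is not identically zero. Thus $\xi^m$ is simple off a proper analytic subset of $Z$. By symmetry the same holds for each $\xi^i$.

*The tangle.* The part of $Z$ where all $m$ points are simple is connected and invariant under permutations. Join one of its points to each of the permutations of that point. The $v$-components of these paths are loops that permute the $m$ points in every way.

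The pairs $(\xi,v)$ with $\xi$ stationary form an affine bundle over $\Delta$. Its simple part is connected and contains $(\xi^*,0)$. This supplies the path from $y^*$.

If $G$ is not constant, the base point can be chosen with the values $G(\xi^i)$ distinct. Then (T1) shows that $g(\hat\theta)$ is not explicit of order $d$. If $G$ is constant, so is $g(\hat\theta(y^*+v))$ for small $v\in V$. ∎

**Theorem 1.** Let the analytic criterion (1) satisfy Condition R. There is a matrix $A$ with at most $N(p,d)$ columns, not depending on $g$, such that every $g(\hat\theta)$ that is explicit of order $d$ is a function of $A'y$ on $\mathcal Y$.

*Proof:* Take $V=V_k$ from Lemma 2, and let the columns of $A$ be a basis of $V^\perp$. If $r_k=0$, each $\psi_v$ with $v\in V$ is constant, so adding $v$ to the data does not change $\hat\theta$.

If $k$ is stable, Lemma 3 shows that the derivative of $g(\hat\theta)$ along $V$ vanishes wherever $\hat\theta(y)$ is regular for $V$. Such $y$ are dense in $\mathcal Y$, because $\hat\theta$ is an open map. The derivative therefore vanishes throughout the ball $\mathcal Y$. ∎

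**Corollary 1.** Under Condition R, if $\nu>N(p,d)$ then there is a tangle, and $\hat\theta$ is not explicit of order $d$.

*Proof:* A subspace with $r(V)=0$ has codimension at least $\nu$. So the index given by Lemma 2 is stable. Apply Lemma 3 and (T1). ∎

**Corollary 2.** In a regression satisfying Condition R, suppose that $[F(a_1),\dots,F(a_{dp+2})]$ has full column rank for some points $a_i$. Then $g(\hat\theta)$ is explicit of order $d$ only if $g$ is constant.

*Proof:* Use these points to form the $V_k$. Then $r_k=p$ for $k\le dp+1$. As in Lemma 2, this forces $1\le\rho_k\le p$ for $k\le dp$. Some value of $\rho_k$ therefore occurs $d+1$ times, which gives a stable index with $r_k=p$. In Lemma 3 the points $\hat\theta(y^*+v)$ then fill an open set, so $g$ is constant. ∎

### A.3. One Parameter

**Theorem 2.** Let $p=1$ and assume Condition R. Some nonconstant $g(\hat\theta)$ is explicit of order $d$ if and only if $\Gamma$ lies on an irreducible algebraic curve of degree at most $d$.

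*Proof:* Number the data so that $\dot\varphi_1(\theta^\circ)\ne0$. Since $\ddot\varphi(y^\circ,\theta^\circ)\neq0$, some ratio $g=\dot\varphi_t/\dot\varphi_1$ is nonconstant. If $\Gamma$ lies on a curve of degree at most $d$, then $g(\hat\theta)$ is a coordinate of a point in a hyperplane section of that curve. It is algebraic of degree at most $d$ over the rational functions of $y$, and so is explicit of order $d$.

Conversely, let a nonconstant $g(\hat\theta)$ be explicit of order $d$. We may suppose that $\Gamma$ does not lie on a line. The gradient of $g(\hat\theta)$ is proportional to $(\dot\varphi_1,\dots,\dot\varphi_n)(\hat\theta)$. By Lemma 1(i) and the estimating equation, the point $P(y)=\Gamma(\hat\theta(y))$, normalized by $P_1=1$, is explicit of order $d$.

Regard $y$ as a hyperplane. Let $E$ be a thin set off which $P$ continues, enlarged to include the hyperplanes not of the form $(1,y)$.

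*Sheets.* Let $X$ be the connected Riemann surface of all germs of smooth curves obtained by continuing a smooth arc of $\Gamma$. A *sheet* over $y$ is a germ in $X$ that the hyperplane meets transversally at its center. The pairs consisting of a hyperplane and a sheet over it form a connected manifold. So every sheet defines a branch of $P$.

Conversely, any branch of $P$ has rank at most one and satisfies $(1,y)\cdot P=0$. Differentiation gives $(1,y)\cdot\partial P/\partial y_1=-1$. The branch therefore has rank exactly one, and its image is a sheet.

It follows that the sheets over points outside $E$ continue along all paths avoiding $E$. Their number $D$, possibly infinite, is the same at all such points. By perturbation, no hyperplane has more than $D$ sheets.

*Proof that $D\le d$.* Suppose there are $m$ sheets over some $y\notin E$. We find a loop that exchanges any chosen two and fixes the other $m-2$. This contradicts Lemma 1(iii), applied to a generic linear function of $P$.

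Choose a small disc $T\subset X$ and a hyperplane $y^0$ having contact of order exactly two with it. Each hyperplane in a small ball $B$ about $y^0$ meets $T$ in two points. These coincide along a smooth hypersurface $\Sigma\subset B$, and a small loop around $\Sigma$ exchanges them. Differentiating the incidence relation shows that the tangent space of $\Sigma$ consists of the hyperplanes through the point of contact. That point varies on every open piece of $\Sigma$, so no such piece lies in a hyperplane of the $y$-space.

The triples consisting of a hyperplane and two distinct sheets over it form a connected manifold. Indeed, those with distinct centers are dense, and they form the complement of an analytic set in a projective bundle over a connected open subset of $X\times X$. So we can move $y$, avoiding $E$, until it is as near $y^0$ as we please and the two chosen sheets are the two points on $T$.

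Let $Q$ be one of the other sheets. The hyperplanes through its center form a hyperplane $\Lambda$ of the $y$-space, passing through $y$. If $y$ is near enough to $y^0$, every hyperplane through $y$ meets $\Sigma$ inside $B$, by Hurwitz's theorem and compactness. Move $y$ within $\Lambda\cap B$ to a point $y^1\in\Sigma$, keeping $Q$ fixed.

Some point of $\Sigma$ arbitrarily near $y^1$ meets the germ $Q$ transversally near its center. Otherwise all nearby points of $\Sigma$ would be tangent to $Q$. The tangent space of $\Sigma$ determines the point of contact, so $Q$ would then be a germ of $T$. This is impossible, since $y$ met $T$ only in the two chosen sheets.

After a small perturbation, then, $Q$ continues within $B$ to a sheet that is single valued on a smaller ball centered on $\Sigma$. Take the path off $E$, ending very near the new center, so that the remaining sheets continue as well. Repeat inside the smaller ball for each remaining sheet. In the last ball, a small loop around $\Sigma$ exchanges the two chosen sheets and fixes the others. Returning along the same route gives the required loop.

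*Proof that $X$ is algebraic of degree $D$.* A ratio of linear forms that is nonconstant on $X$ takes each value at most $D$ times. A generic pencil of hyperplanes meets $E$ in a countable set. It therefore defines such a ratio $b$ that is a $D$-sheeted covering over the complement of a closed countable subset $S$ of the Riemann sphere.

Let $c$ be any nonconstant ratio of linear forms. Choose a value $\kappa$ that $c$ takes the largest possible number of times, all at points where $b\notin S$. Small discs about these points account for all preimages of values near $\kappa$. So $1/(c-\kappa)$ is bounded outside these discs.

The elementary symmetric functions of $1/(c-\kappa)$ on the fibers of $b$ are meromorphic off $S$ and bounded near $S$. A closed countable set is removable for bounded holomorphic functions, so they are rational in $b$. Thus every coordinate is algebraic over $C(b)$, and $X$ lies on an irreducible algebraic curve. The smooth locus of that curve is connected and hence belongs to $X$. Its degree is therefore $D\le d$. ∎

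### A.4. The Example

**Theorem 3.** Consider the model (2) with $\theta_1>\theta_2>0$ and positive inputs, at least six of which are distinct. Under Condition R, neither $\hat\theta$ nor $g(\hat\theta)$ is explicit.

*Proof:* Here $m=5$. Let $\bar x$ be the largest input and $\iota$ the indicator vector of the observations taken there. Let $e(\lambda)$ be the vector with components $e^{-x_t\lambda}$. For large real $T$ put

$$\alpha=-T+ie^{2\bar xT},\qquad \theta_1=\alpha+s\,e^{\bar x\alpha}/\bar x,\qquad\theta_2=\lambda .$$

Let $T\to\infty$ with $(s,\lambda)$ in a compact set. Then $e(\alpha)-e(\theta_1)\to s\iota$. Also $\theta_1/(\theta_1-\theta_2)=1+O(e^{-2\bar xT})$ and $e(\theta_1)=O(e^{\bar xT})$. Hence

$$f(\theta)+e(\alpha)\to e(\lambda)+s\iota \tag{6}$$

locally uniformly.

In the limit model, eliminating $s$ deletes the observations at $\bar x$. The normal equation becomes

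$$\sum_{x_t<\bar x}y_tx_te^{-x_t\lambda}=h(\lambda),\qquad h(\lambda)=\sum_{x_t<\bar x}x_te^{-2x_t\lambda}.$$

Choose five distinct inputs below $\bar x$. Their five exponentials and $h$ are linearly independent, because $h$ contains an exponent larger than any of theirs.

Take a small disc about a positive $\lambda$ where the Wronskians of the five functions and of all six are nonzero. For any five distinct points of the disc, exactly one combination of the five exponentials agrees with $h$ at those points. The five zeros of the difference are simple. The combination depends continuously and symmetrically on the points. Permuting the points within the disc therefore gives loops of data that permute five simple stationary points in every way.

By (6) and (T2), the model (2) has such loops for large $T$, after the data are translated by $-e(\alpha)$. The Jacobian has rank two at these stationary points, since it does in the limit.

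Let $\Omega$ be the set of complex $\theta$ with $\theta_1\notin(-\infty,0]$, $\operatorname{Re}\theta_2>0$, $\theta_1\ne\theta_2$, and $\operatorname{rank}F(\theta)=2$. It is connected, and $g$ is holomorphic on it when principal logarithms of $\theta_1$ and $\theta_2$ are used. The solutions $(\theta,y)$ of the normal equations form an affine bundle over $\Omega$, whose simple part is connected. This joins the estimator to one of the five points and completes a tangle.

Finally, $\alpha\,g(\theta)-\log\alpha\to-\log\lambda$. So $g$ separates the five points for large $T$, and (T1) applies. ∎

### A.5. Random Samples

**Theorem 4.** Assume Condition S. If $\hat\theta_n$ is explicit of order $d$ for infinitely many multiples $n$ of $q$, then (3) holds.

*Proof:* Let $W$ be the complex span of the constants and the functions $\ell(z,\cdot)-\ell(\tilde z,\cdot)$, for real $z$ and $\tilde z$. Suppose that $\nu=\dim W-1$ exceeds $N(p,d)$. We construct a tangle for every large $n$.

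Choose a real sample $z^*$ near $z^\circ$, with estimate $\theta^*$ and average criterion $\varphi^*$. By the rank assumption, $\theta^*$ may be any point of an open set. Call $z\in C^k$ *admissible* if the denominator in Condition S is nonzero at $(z,\theta^*)$. The admissible points form a connected set.

*Step 1: it suffices to use weights.* Fix admissible points $z_1,\dots,z_L$, including those of $z^*$, and admissible paths joining them. On some ball about $\theta^*$, the gradients $\nabla_\theta\ell(z,\cdot)$ are holomorphic and uniformly bounded for $z$ on these paths.

Suppose there is a tangle in such a ball among the criteria $\sum_lw_l\ell(z_l,\cdot)$, where $w$ is a probability vector, starting from $\varphi^*$. Follow it with a sample of size $n$ by rounding the weights to multiples of $1/n$ and moving one observation at a time along the fixed paths. At the end of each loop, restore the labels of the observations by exchanging two at a time. The average gradient differs from the weighted one by $O(1/n)$, uniformly. By (T2), this gives a tangle for all large $n$.

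*Step 2: weights can prescribe derivatives.* Fix $M\ge2$. The *jet* of a function will mean its derivatives of orders $1$ to $M$ at $\theta^*$. Let $J(z)$ be the jet of $\ell(z,\cdot)$, a meromorphic function on $C^k$. The complex affine hull $\mathcal A$ of its values is the set of jets of $\varphi^*+\psi$ with $\psi\in W$.

The convex hull of the values $J(z)$, for admissible $z$, is all of $\mathcal A$. Otherwise it would lie in a real half-space. Some nonconstant meromorphic function on $C^k$ would then have real part bounded below, contrary to Liouville's theorem.

Any ball in $\mathcal A$ therefore lies in a simplex whose vertices are convex combinations of finitely many $J(z_l)$. Barycentric coordinates give weights that realize each jet in the ball and depend continuously on it. The weights so obtained for the jet of $\varphi^*$ can be joined to the original weights by a segment. Along that segment the jet is constant, so $\theta^*$ remains a simple stationary point.

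*Step 3: finite $\nu$.* In this case $\ell$ has the form displayed in (3), with $\nu>N(p,d)$. For large $M$, the jet determines a member of $\varphi^*+W$ up to a constant. Thus $T(z)$ is an affine function of $J(z)$, and the representation extends to all admissible $z$, wherever the $\varphi_j$ are holomorphic.

The weighted criteria are then of the form (1), with $y=\sum_lw_lT(z_l)$, and Condition R holds. As in Corollary 1 there is a stable index. Choose $\theta^*$ regular for its subspace. Lemma 3 gives a tangle, and Step 2 realizes it by weights.

*Step 4: infinite $\nu$.* Choose $\theta^*$ so that, for every $j$, the space of Taylor polynomials of degree $j$ of members of $W$ has its largest dimension at $\theta^*$. These are countably many open dense conditions. Translate so that $\theta^*=0$. Let $W_j$ be the space of homogeneous forms $Q$ of degree $j$ such that some member of $W$ equals $Q+O(|\theta|^{j+1})$.

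Partial differentiation maps $W_{j+1}$ into $W_j$. This observation is due to Cartan (see Griffiths and Harris 1979). To verify it, note that by constancy of rank a member of $W$ vanishing to order $j+1$ at $0$ belongs to an analytic family

$$\psi_a(\theta)=Q_a(\theta-a)+O(|\theta-a|^{j+2})$$

in a finite-dimensional subspace of $W$. Differentiating in $a_i$ at $a=0$ gives a member of $W$ equal to $-\partial_iQ_0+O(|\theta|^{j+1})$.

Since $W$ has infinite dimension, every $W_j$ is nonzero. The homogeneous differential operators of order $j$ that annihilate $W_j$, taken over all $j$, span an ideal. This ideal contains no power of the ideal $(\partial_1,\dots,\partial_p)$. By the Nullstellensatz it has a zero $\zeta\ne0$ in $C^p$.

Put $x=\zeta'\theta$. Then $x^j\in W_j$ for every $j$, so $W$ contains functions

$$\psi_j=x^j+O(|\theta|^{j+1}).$$

Because $W$ is spanned by real functions, it also contains a function $\chi=\frac12(\bar\zeta'\theta)^2+O(|\theta|^3)$.

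Let $H_s=H_0+s\bar\zeta\bar\zeta'$ be the Hessian of $\varphi^*+s\chi$ at $0$. The derivative of $\zeta'H_s^{-1}\zeta$ at $s=0$ is $-(\zeta'H_0^{-1}\bar\zeta)^2$. This is nonzero because $H_0$ is positive definite. Fix a small $s$ with $\zeta'H_s^{-1}\zeta\neq0$. Then $H_s$ is nonsingular on the hyperplane $x=0$.

Use linear coordinates $(x,\eta)$, and consider

$$\varphi_c=\varphi^*+s\chi+\sum_{j=1}^{m+1}c_j\psi_j ,$$

with $c_1$ small. The equation $\nabla_\eta\varphi_c=0$ has a solution $\eta_c(x)$ with $\eta_c(0)=0$. The profile $R_c(x)=\varphi_c(x,\eta_c(x))$ satisfies

$$\partial R_c/\partial c_j=\psi_j(x,\eta_c(x))=x^j+O(x^{j+1}).$$

So its $j$-th Taylor coefficient is $c_j$ plus a function of $c_1,\dots,c_{j-1}$. The coefficients of orders $1$ to $m+1$ can therefore be prescribed, with $c$ depending continuously on them, provided the first is small. They depend only on the jet of $\varphi_c$ with $M=m+1$.

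Take loops of monic polynomials $\pi$ of degree $m+1$, with $\pi(0)=0$ and simple stationary points, that permute those $m$ points in every way. Base them at $x^{m+1}+x^2$. Prescribe the coefficients of the profile to be those of $\epsilon^{m+1}\pi(x/\epsilon)$. As $\epsilon\to0$, the required jets stay in a fixed ball of $\mathcal A$ centered at the jet of $\varphi^*$. Realize that ball by weights, as in Step 2.

The weighted criteria have uniformly bounded gradients on a fixed ball about $0$. Along the loops, their Hessians in $\eta$ at $0$ have uniformly bounded inverses. Up to constants, their profiles are therefore

$$\epsilon^{m+1}\pi(x/\epsilon)+O(|x|^{m+2}),$$

uniformly. Rescale $x$ by $\epsilon$ and apply (T2). For small $\epsilon$, these loops permute $m$ simple stationary points in every way. At the base of the loops, one of the points is $0$.

Finally, join the jet of $\varphi^*$ to the base jet within the ball, through jets with zero gradient and nonsingular Hessian. This is possible because the singular ones form a proper analytic subset of the jets with zero gradient. The point $0$ is a simple stationary point along the whole path, which completes a tangle of weighted criteria.

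In both cases Step 1 and (T1) show that $\hat\theta_n$ is not explicit of order $d$ for any large $n$. Hence $\nu\le N(p,d)$, which is (3). ∎
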